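# On the Gaussian surface area of recourse sets and ambiguous two-stage chance constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much reliability a two-stage chance constraint, with fixed recourse and a bi-affine impact function, can lose when a Normal distribution is replaced by the worst distribution in a Prohorov ball around it. The loss is governed by the Gaussian surface area of the set of parameters that admit a feasible recourse. With $k$ second stage variables and $l$ constraints, this set can have exponentially many facets. We prove that, in every dimension, its Gaussian surface area is $O(\Gamma)$, where

$$\Gamma=(k+1)^{1/4}\sqrt{\ln\big(e+l/(k+1)\big)}.$$

Counting facets gives only a square root in place of the fourth root.

Next, we consider a Prohorov radius $\beta$, a risk level $\epsilon\in(\beta,\frac12]$, and a Normal central measure with covariance at least $\sigma^2\mathbf I$. We show that the ambiguous constraint is implied by the ordinary chance constraint at level $\epsilon-\beta$ with its Normal quantile raised by $O(\Gamma\beta/\sigma)$. This reduction needs no dual extreme points. For $l\ge 2k\ge2$, the factor $\Gamma$ is optimal in the worst case to within $O(k^\theta)$ for every fixed $\theta>0$, and to within a constant if also $l\ge k^{\sqrt k}$.

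## 1 Introduction

A two-stage linear chance constrained problem with fixed recourse has the form

$$\begin{array}{ll}\min & \mathbf c^T\mathbf x\\ \text{s.t.} & \mathbf x\in\widehat{\mathcal X}_\epsilon(\mathbb Q)=\big\{\mathbf y\in\mathcal X \mid \mathbb Q(\mathbf H\notin\mathcal K(\mathbf y))\le\epsilon\big\},\end{array}\tag{1}$$

where $\mathcal X\subseteq\mathbf R^n$, the parameter $\mathbf H\in\mathbf R^m$ has distribution $\mathbb Q$, and

$$\mathcal K(\mathbf y)=\big\{\mathbf h\in\mathbf R^m\mid \exists\,\mathbf v\in\mathbf R^k\text{ s.t. }\mathbf W\mathbf v\ge\mathbf f(\mathbf y,\mathbf h)\big\}.\tag{2}$$

The matrix $\mathbf W\in\mathbf R^{l\times k}$ is fixed, and the impact function $\mathbf f$ is bi-affine throughout this paper. The model is due to Nemirovski and Shapiro [17].

Erdoğan and Iyengar [10, 11] allow for an error in the distribution. They require the chance constraint to hold for every measure within Prohorov distance $\beta$ of a central measure $\mathbb Q_0$. The feasible set becomes

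$$\bar{\mathcal X}_\epsilon=\bigcap_{\mathbb Q\in\mathcal Q}\widehat{\mathcal X}_\epsilon(\mathbb Q),\qquad \mathcal Q=\{\mathbb Q:\rho_p(\mathbb Q,\mathbb Q_0)\le\beta\}.\tag{3}$$

Their two-stage algorithm [11] needs a list of the extreme points of

$$\{\boldsymbol\lambda\ge\mathbf 0:\mathbf W^T\boldsymbol\lambda=\mathbf 0,\ \mathbf 1^T\boldsymbol\lambda=1\},\tag{4}$$

and they single this out as their most serious assumption. In experiments with a Normal $\mathbb Q_0$, they also observe that the ordinary chance constrained solution tolerates small distributional errors and then fails abruptly. Both points lead to one question: how far apart can the ambiguous and the ordinary two-stage constraints be?

A measure in $\mathcal Q$ may move every point a distance $\beta$. The answer therefore depends on the mass that $\mathbb Q_0$ places near the boundary of $\mathcal K(\mathbf y)$. For a Normal measure and small $\beta$, this mass is determined by the Gaussian surface area. Define

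$$L=\ln\Big(e+\frac{l}{k+1}\Big),\qquad \Gamma=\Gamma(k,l)=(k+1)^{1/4}\sqrt L.\tag{5}$$

Two classical bounds apply. Ball [2] proved that a convex set in $\mathbf R^m$ has Gaussian surface area at most $4m^{1/4}$, and Nazarov [16] showed that this order is attained. For the set (2), the dimension $m$ may be replaced by $\min\{m,l\}$. Nazarov also proved the dimension-free bound $O(\sqrt{\ln(2N)})$ for a polyhedron with $N$ facets (see [6, 13]). This settles the single stage case $k=0$. In the two-stage case the facets come from the extreme points of (4), and counting these gives $O(\sqrt{(k+1)L})$.

A recent refinement [21] replaces $\sqrt{\ln N}$ by the Gaussian width of the unit facet normals. That width is of order $\sqrt k$ already for the $\ell_1$-ball in $\mathbf R^k$, which has the form (2). Among other succinctly described sets, Arunachalam, Regev and Yao [1] found polynomial size spectrahedra with surface area of order $m^{1/8}$. To our knowledge, no earlier bound improves on $\min\{m^{1/4},l^{1/4},\sqrt{(k+1)L}\}$ for the class (2).

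This paper establishes the following results.

(a) Every full-dimensional set of the form (2) has Gaussian surface area $O(\Gamma)$, whatever the dimension and the coefficients (Theorem 1). This is Nazarov's bound when $k=0$ and Ball's bound when $l=O(k)$. For $m=l=k^2$ it improves both by a factor of about $k^{1/4}$, up to a logarithm. The main step is a lower bound on the probability of a contracted copy of the set (Theorem 2).

(b) For a Normal $\mathbb Q_0$ with covariance $\sigma^2\mathbf I$ and $\beta<\epsilon\le\frac12$, the ambiguous feasible set lies between two ordinary feasible sets. Their Normal quantiles differ by $O(\Gamma\beta/\sigma)$ (Theorem 4). The ordinary sampled problem is then a safe approximation with high probability. It has polynomial size for $\beta/\sigma$ up to order $(k+1)^{-1/4}$, and it does not use (4).

(c) For $l\ge2k\ge2$, the factor $\Gamma$ in (a) and (b) is optimal to within $O(k^\theta)$ for every fixed $\theta>0$. It is optimal to within a constant if also $l\ge k^{\sqrt k}$ (Theorem 5).

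In § 2 we fix notation and state the standard results that we use. We prove (a) in § 3, (b) in § 4, and (c) in § 5. Concluding remarks appear in § 6.

## 2 Notation

Vectors and matrices are written in boldface and sets in calligraphic letters. The norm $\|\cdot\|$ is Euclidean. The letters $C,C_1,C_2,c$ denote positive absolute constants, and $C$ and $c$ may change from line to line. For $s\ge0$ let

$$\mathcal A^{s}=\{\mathbf h:\operatorname{dist}(\mathbf h,\mathcal A)\le s\},\qquad \mathcal A^{-s}=\{\mathbf h:\mathbf h+\mathbf u\in\mathcal A\text{ for all }\|\mathbf u\|\le s\}.$$

The Prohorov distance $\rho_p(\mathbb Q,\mathbb Q_0)$ is the infimum of the $s$ such that $\mathbb Q(\mathcal A)\le\mathbb Q_0(\mathcal A^s)+s$ for all Borel sets $\mathcal A$.

The standard Normal measure on $\mathbf R^m$ is $\mathbb G$, its density is $\varphi_m$, and $\mathbf Z\sim\mathbb G$. The scalar density and distribution function are $\varphi$ and $\Phi$. We use the elementary bounds

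$$\frac{\varphi(u)}{1+u}\le1-\Phi(u)\le e^{-u^2/2},\qquad u\ge0.\tag{6}$$

**Definition 1** *Let $k\ge0$ and $l\ge1$. A $(k,l)$-recourse set is a set*

$$\mathcal K=\{\mathbf h\in\mathbf R^m\mid\exists\,\mathbf v\in\mathbf R^k\text{ s.t. }\mathbf W\mathbf v\ge\mathbf A\mathbf h-\mathbf b\},$$

*where $\mathbf W\in\mathbf R^{l\times k}$, $\mathbf A\in\mathbf R^{l\times m}$, $\mathbf b\in\mathbf R^l$, and $m$ is arbitrary.*

This class contains the sets (2), is invariant under invertible affine maps, and grows with $k$ and $l$.

A polyhedron $\mathcal P$ with non-empty interior can be written as $\{\mathbf h:\mathbf n_j^T\mathbf h\le r_j\ \forall j\}$, with one inequality per facet and $\|\mathbf n_j\|=1$. We call $r_j$ the offset of facet $j$. Let $\mu_j$ be the surface integral of $\varphi_m$ over that facet, and set

$$S(\mathcal P)=\sum_j\mu_j,\qquad I(\mathcal P)=\sum_jr_j\mu_j.$$

Here $S$ is the Gaussian surface area, and $I$ is the total convex influence of De, Nadimpalli and Servedio (see [7]). The measure $\mathbb G(\mathcal P)$ is continuously differentiable in the offsets, with partial derivatives $\mu_j$. Hence, as long as the sets have non-empty interior,

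$$\frac{d}{dt}\mathbb G(\mathcal P^{-t})=-S(\mathcal P^{-t}),\qquad \frac{d}{dt}\mathbb G(t\mathcal P)=\frac{I(t\mathcal P)}{t}.\tag{7}$$

We rely on five known results.

**(G1) Isoperimetry [3, 19].** If $\mathbb G(\mathcal A)\ge\Phi(z)$, then $\mathbb G(\mathcal A^s)\ge\Phi(z+s)$.

**(G2) Concentration [14].** If $\psi$ is $M$-Lipschitz and $u\geq 0$, each of the events $\pm(\psi(\mathbf Z)-\mathbb E\psi(\mathbf Z))\ge u$ has probability at most $e^{-u^2/(2M^2)}$.

**(G3) Ehrhard's inequality [9].** If the sets $\mathcal A_t$ are closed and $\{(\mathbf h,t):\mathbf h\in\mathcal A_t\}$ is convex, then $t\mapsto\Phi^{-1}(\mathbb G(\mathcal A_t))$ is concave on any interval on which it is finite.

**(G4) Gordon's theorem [12].** Let $\mathcal S$ be a non-empty closed subset of the unit sphere and let $w(\mathcal S)=\mathbb E\max_{\mathbf y\in\mathcal S}\mathbf y^T\mathbf Z$. An $R\times m$ matrix $\mathbf U$ with IID standard Normal entries satisfies

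$$\mathbb E\min_{\mathbf y\in\mathcal S}\|\mathbf U\mathbf y\|\ge \frac{R}{\sqrt{R+1}}-w(\mathcal S).$$

In particular, if $w(\mathcal S)<\sqrt{R/2}$, then the kernel of some $R\times m$ matrix misses $\mathcal S$.

**(G5) Nazarov's prism bound [16, 6].** For every polyhedron with non-empty interior and every $r\ge0$, we have $\sum_{j:\,r_j\le r}\mu_j\le1+r$.

For (G5), note that the outward prisms over the relative interiors of the facets are disjoint. Prism $j$ has measure $\mu_j\int_0^\infty e^{-r_jt-t^2/2}dt$. By (6), this is at least $\mu_j/(1+r)$ when $r_j\le r$.

## 3 Bounding the Gaussian surface area of recourse sets

The goal of this section is the following result.

**Theorem 1** *Every $(k,l)$-recourse set $\mathcal K$ with non-empty interior satisfies*

$$S(\mathcal K)\le C\,(k+1)^{1/4}\sqrt{\ln\Big(e+\frac l{k+1}\Big)}.$$

As in [16], facets with a small offset are handled by (G5), and the other facets by dilating the set. The dilation derivative $I$ can be of order $\sqrt m$ for a general convex set, and the facet count bounds it by $O((k+1)L)$ for a recourse set [7]. We will improve this to $O(\sqrt{k+1}\,L)$.

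Fix a $(k,l)$-recourse set $\mathcal K$ with non-empty interior and define

$$\mathcal T=\{\mathbf y:\mathbf y^T\mathbf h\le1\ \ \forall\mathbf h\in\mathcal K\},\qquad \widetilde{\mathcal K}=\{\mathbf h:\mathbf y^T\mathbf h\le1\ \ \forall\mathbf y\in\mathcal T\}.$$

Both sets are polyhedra. The second is the closed convex hull of $\mathcal K\cup\{\mathbf 0\}$, so it equals $\mathcal K$ when $\mathbf 0\in\mathcal K$. Set

$$\omega=\mathbb G(\widetilde{\mathcal K}),\qquad D=k+1+\ln\frac4\omega,\qquad \eta=\frac{10^{-4}}{L}.\tag{8}$$

Note that $L\ge1$, $D>k+2$, and $e^{-D}\le\omega/4$. The two-stage structure enters through the next lemma.

**Lemma 1** *Let $\mathbf y\in\mathcal T$ and $\mathbf U\in\mathbf R^{q\times m}$. There is a $\mathbf y'\in\mathcal T$ with $\mathbf U\mathbf y'=\mathbf U\mathbf y$ that lies in the span of at most $k+q+1$ rows of $\mathbf A$.*

**Proof:** Since $\mathcal K\ne\emptyset$, linear programming duality gives

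$$\mathcal T=\{\mathbf A^T\boldsymbol\lambda:\boldsymbol\lambda\ge\mathbf 0,\ \mathbf W^T\boldsymbol\lambda=\mathbf 0,\ \mathbf b^T\boldsymbol\lambda\le1\}.$$

Let $\boldsymbol\lambda$ represent $\mathbf y$. The system

$$\boldsymbol\lambda'\ge\mathbf 0,\qquad\mathbf W^T\boldsymbol\lambda'=\mathbf 0,\qquad\mathbf b^T\boldsymbol\lambda'=\mathbf b^T\boldsymbol\lambda,\qquad\mathbf U\mathbf A^T\boldsymbol\lambda'=\mathbf U\mathbf y$$

is feasible and has $k+q+1$ equations. Take a basic feasible solution and set $\mathbf y'=\mathbf A^T\boldsymbol\lambda'$. ■

For $J\subseteq\{1,\dots,l\}$, let $\boldsymbol\Pi_J$ be the orthogonal projection onto the span of the rows of $\mathbf A$ indexed by $J$. Let $\mathcal G$ be the set of points $\mathbf g\in\widetilde{\mathcal K}$ such that

$$\mathbb P\big(\sqrt{1-\eta}\,\mathbf g+\sqrt\eta\,\mathbf Z\in\widetilde{\mathcal K}\big)\ge\omega/4,\tag{9}$$

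$$\|\boldsymbol\Pi_J\mathbf g\|\le15\sqrt{DL}\quad\text{whenever }|J|\le34D.\tag{10}$$

**Lemma 2** $\mathbb G(\mathcal G)\ge\omega/2$.

**Proof:** Let $\mathcal E$ be the set of points of $\widetilde{\mathcal K}$ that violate (9), and let $\varrho=\sqrt{1-\eta}$. For independent standard Normal vectors, the pair $(\mathbf Z_0,\varrho\mathbf Z_0+\sqrt\eta\,\mathbf Z)$ has the same law as

$$\big(\sqrt\varrho\,\mathbf Z_0+\sqrt{1-\varrho}\,\mathbf Z_1,\ \ \sqrt\varrho\,\mathbf Z_0+\sqrt{1-\varrho}\,\mathbf Z_2\big).$$

In the second form the two components are IID given $\mathbf Z_0$. By Jensen's inequality, both lie in $\mathcal E$ with probability at least $\mathbb G(\mathcal E)^2$. The first form shows that this probability is at most $\mathbb G(\mathcal E)\,\omega/4$. Thus $\mathbb G(\mathcal E)\le\omega/4$.

Since $le^{-L}\le k+1$, the number of sets $J$ in (10) is

$$\sum_{j\le34D}\binom lj\le e^{34DL}(1+e^{-L})^l\le e^{35DL}.$$

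For each of them, $\|\boldsymbol\Pi_J\mathbf Z\|$ is a 1-Lipschitz function of $\mathbf Z$ with mean at most $\sqrt{34D}$. Since $\sqrt{34}+\sqrt{72}<15$, (G2) shows that it exceeds $15\sqrt{DL}$ with probability at most $e^{-36DL}$. Hence (10) fails on a set of measure at most $e^{-DL}\le\omega/4$. ■

Next, we show that a valid inequality that is nearly tight at a point of $\mathcal G$ cannot have a short normal. The resampling step in the proof is a familiar device for studying near-maximizers of Gaussian fields (see, e.g., [8]).

**Lemma 3** *Let $\mathbf g\in\mathcal G$ and $\mathcal N=\{\mathbf y\in\mathcal T:\mathbf y^T\mathbf g\ge1-\eta\}$. Then every $\mathbf y\in\mathcal N$ satisfies $\|\mathbf y\|\ge\tau$, where $\tau=2\sqrt{\eta/D}$.*

**Proof:** Suppose that $\mathbf y\in\mathcal N$ and $\|\mathbf y\|<\tau$. Define

$$\mathcal N_\tau=\{\mathbf y'\in\mathcal N:\|\mathbf y'-\mathbf y\|=\tau\},\qquad\mathcal S=(\mathcal N_\tau-\mathbf y)/\tau,\qquad R=\lceil32D\rceil.$$

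We first find an $R\times m$ matrix $\mathbf U$ whose kernel misses $\mathcal S$. Any matrix will do if $\mathcal S$ is empty. Otherwise, let

$$\psi(\mathbf z)=\frac1\tau\max_{\mathbf y'\in\mathcal N_\tau}\mathbf y'^T\mathbf z.$$

This function is 2-Lipschitz, and $\mathbb E\psi(\mathbf Z)=w(\mathcal S)$. If $\sqrt{1-\eta}\,\mathbf g+\sqrt\eta\,\mathbf z\in\widetilde{\mathcal K}$, then every $\mathbf y'\in\mathcal N$ satisfies

$$\sqrt\eta\;\mathbf y'^T\mathbf z\le1-(1-\eta)^{3/2}\le2\eta,$$

and therefore $\psi(\mathbf z)\le2\sqrt\eta/\tau=\sqrt D$. By (9), we get $\mathbb P(\psi(\mathbf Z)\le\sqrt D)\ge e^{-D}$. Now (G2) implies

$$w(\mathcal S)\le\sqrt D+\sqrt{8D}<4\sqrt D\le\sqrt{R/2},$$

and (G4) supplies $\mathbf U$.

Apply Lemma 1 to $\mathbf U$ with the row $\mathbf g^T$ appended. We obtain $\mathbf y'\in\mathcal N$ with $\mathbf U(\mathbf y'-\mathbf y)=\mathbf 0$ and $\mathbf y'=\boldsymbol\Pi_J\mathbf y'$, where $|J|\le k+R+2\le34D$.

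If $\|\mathbf y'-\mathbf y\|\ge\tau$, the segment $[\mathbf y,\mathbf y']\subseteq\mathcal N$ meets $\mathcal N_\tau$, and this gives a point of $\mathcal S$ in the kernel of $\mathbf U$. Hence $\|\mathbf y'-\mathbf y\|<\tau$, and so $\|\mathbf y'\|<2\tau$. By (10),

$$1-\eta\le\mathbf y'^T\mathbf g=\mathbf y'^T\boldsymbol\Pi_J\mathbf g\le30\tau\sqrt{DL}=60\sqrt{\eta L}=0.6.$$

This is a contradiction. ■

We can now bound the probability of a contracted copy of $\widetilde{\mathcal K}$.

**Theorem 2** *Let $\mathcal K$ be a $(k,l)$-recourse set with non-empty interior and let $\eta=10^{-4}/L$. Then*

$$\mathbb G\big((1-\tfrac\eta2)\widetilde{\mathcal K}\big)\ \ge\ \tfrac18\,e^{-(k+1)/2}\;\mathbb G(\widetilde{\mathcal K})^{5/2}.$$

**Proof:** Let $\mathbf p(\mathbf g)$ be the point of $(1-\eta)\widetilde{\mathcal K}$ nearest to $\mathbf g$, and write $\mathbf u=\mathbf g-\mathbf p(\mathbf g)$. We first show that

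$$\mathbf u^T\mathbf g+\tfrac12\|\mathbf u\|^2\le D/2\qquad\text{for all }\mathbf g\in\mathcal G.\tag{11}$$

Assume $\mathbf u\ne\mathbf 0$. The point $\mathbf p(\mathbf g)$ maximizes $\mathbf u^T\mathbf h$ over $(1-\eta)\widetilde{\mathcal K}$. Hence $t=\max_{\mathbf h\in\widetilde{\mathcal K}}\mathbf u^T\mathbf h$ is finite, and

$$t\ge\mathbf u^T\mathbf g=\|\mathbf u\|^2+(1-\eta)t.$$

It follows that $\|\mathbf u\|^2\le\eta t$, that $t>0$, and that $\mathbf u/t$ belongs to the set $\mathcal N$ of Lemma 3. That lemma gives

$$4\eta t^2/D\le\|\mathbf u\|^2\le\eta t,$$

i.e. $t\le D/4$. The left side of (11) is at most $(1+\eta/2)t$, so (11) holds.

Next, consider the two maps

$$T_+(\mathbf g)=\mathbf g+\mathbf u,\qquad T_-(\mathbf g)=\mathbf g-\tfrac12\mathbf u.$$

Both are injective. Indeed, $\mathbf p(T_\pm(\mathbf g))=\mathbf p(\mathbf g)$, so the image determines $\mathbf p(\mathbf g)$ and then $\mathbf u$.

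Up to a null set, $\mathbf R^m$ is a finite disjoint union of open polyhedra on each of which $\mathbf p$ is the orthogonal projection onto the affine hull of a face of $(1-\eta)\widetilde{\mathcal K}$. Let $j(\mathbf g)$ be the codimension of this face. The Jacobian determinants of $T_+$ and $T_-$ are $2^{j(\mathbf g)}$ and $2^{-j(\mathbf g)}$.

By (11), $\varphi_m(T_+(\mathbf g))\ge e^{-D/2}\varphi_m(\mathbf g)$ on $\mathcal G$. Therefore

$$1\ge\mathbb G(T_+(\mathcal G))\ge e^{-D/2}\int_{\mathcal G}2^{j}\,d\mathbb G.\tag{12}$$

For $\mathbf g\in\mathcal G$, the point $T_-(\mathbf g)=\frac12(\mathbf g+\mathbf p(\mathbf g))$ lies in $(1-\frac\eta2)\widetilde{\mathcal K}$. Its norm is at most $\|\mathbf g\|$, because $\mathbf p$ is non-expansive and $\mathbf p(\mathbf 0)=\mathbf 0$. Therefore

$$\mathbb G\big((1-\tfrac\eta2)\widetilde{\mathcal K}\big)\ge\int_{\mathcal G}2^{-j}\,d\mathbb G\ge\frac{\mathbb G(\mathcal G)^2}{\int_{\mathcal G}2^j\,d\mathbb G}\ge\frac{\omega^2}4e^{-D/2}.$$

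The second step is the Cauchy–Schwarz inequality, and the third uses Lemma 2 and (12). Substituting the value of $D$ completes the proof. ■

Ehrhard's inequality turns this bound into a bound on the derivative. Paouris and Valettas [18] use the same concavity to relate lower tails to fluctuations.

**Corollary 1** $I(\widetilde{\mathcal K})\le C_1\Gamma^2$.

**Proof:** We may assume $\widetilde{\mathcal K}\ne\mathbf R^m$. By (G3), $\chi(t)=\Phi^{-1}(\mathbb G(t\widetilde{\mathcal K}))$ is concave for $t>0$. Let $z=\chi(1)$. From (6) we have $\Phi^{-1}(x)\ge-\sqrt{2\ln(1/x)}$ and $\ln(1/\omega)\le C(1+z^2)$. Theorem 2 thus gives $\chi(1-\eta/2)\ge-C(\sqrt{k+1}+|z|)$. By (7) and concavity,

$$I(\widetilde{\mathcal K})=\varphi(z)\chi'(1)\le\varphi(z)\,\frac{z-\chi(1-\eta/2)}{\eta/2}\le CL\,\varphi(z)\big(\sqrt{k+1}+|z|\big).$$

Since $(1+|z|)\varphi(z)$ is bounded, the result follows. ■

**Proof of Theorem 1:** If a facet of $\mathcal K$ has offset $r_j>0$, then $\mathbf n_j/r_j\in\mathcal T$. The facet is thus contained in a facet of $\widetilde{\mathcal K}$ with the same normal and offset. All offsets of $\widetilde{\mathcal K}$ are non-negative, so $\sum_{r_j>0}r_j\mu_j\le I(\widetilde{\mathcal K})$. By (G5) and Corollary 1,

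$$S(\mathcal K)=\sum_{r_j\le\Gamma}\mu_j+\sum_{r_j>\Gamma}\mu_j\le1+\Gamma+\frac{I(\widetilde{\mathcal K})}\Gamma\le(2+C_1)\Gamma.\qquad ■$$

### 3.1 Discussion of the surface area bound

The proof uses $l$ only to count the subspaces in (10). One may therefore take $l$ to be the number of distinct lines spanned by the non-zero rows of $\mathbf A$. In particular, constraints that involve only the second stage variables are free. No scaling or conditioning assumption on $\mathbf W$, $\mathbf A$ or $\mathbf b$ is needed.

Theorem 1 also limits the concentration of the recourse cost. Suppose that

$$V(\mathbf h)=\min\{\mathbf q^T\mathbf v:\mathbf W\mathbf v\ge\mathbf A\mathbf h-\mathbf b\}$$

is finite everywhere, and that $\|\nabla V\|\ge\varsigma>0$ almost everywhere. For $u>\inf V$, the level set $\{V=u\}$ is the boundary of a $(k,l+1)$-recourse set with non-empty interior. The coarea formula then gives

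$$\mathbb P\big(u<V(\mathbf Z)\le u+s\big)\le C\,\Gamma(k,l+1)\,s/\varsigma\qquad\text{for all }u\in\mathbf R,\ s>0.$$

This extends Nazarov's anti-concentration inequality [6] from maxima of Normal variables to optimal values of linear programs.

## 4 Ambiguous two-stage chance constrained problems

In this section $\mathbb Q_0$ is Normal with mean $\bar{\mathbf h}$ and covariance $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$, where $\sigma>0$. We assume that $0<\beta<\epsilon\le\frac12$. We begin with the standard description of the worst case, which underlies the robust sampled problem of [10].

**Lemma 4** *A decision $\mathbf x\in\mathcal X$ belongs to $\bar{\mathcal X}_\epsilon$ if, and only if, $\mathbb Q_0(\mathcal K(\mathbf x)^{-\beta})\ge1-\epsilon+\beta$.*

**Proof:** Let $\mathcal K=\mathcal K(\mathbf x)$. Both conditions hold if $\mathcal K=\mathbf R^m$. Otherwise, describe $\mathcal K$ by finitely many inequalities $\mathbf n_j^T\mathbf h\le r_j$ with unit normals. Then $\mathcal K^{-\beta}$ is described by $\mathbf n_j^T\mathbf h\le r_j-\beta$.

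For $\mathbb Q\in\mathcal Q$ and $s>\beta$ we have $\mathbb Q(\mathcal K^c)\le\mathbb Q_0((\mathcal K^c)^s)+s$. Let $s\downarrow\beta$. Since hyperplanes are $\mathbb Q_0$-null, we obtain $\mathbb Q(\mathcal K^c)\le1-\mathbb Q_0(\mathcal K^{-\beta})+\beta$. This proves sufficiency.

Conversely, start from $\mathbb Q_0$ and move each $\mathbf h\notin\mathcal K^{-\beta}$ to $\mathbf h+\beta\mathbf n_j$, where $j$ is the first index with $\mathbf n_j^T\mathbf h>r_j-\beta$. Also move mass $\min\{\beta,\mathbb Q_0(\mathcal K^{-\beta})\}$ from $\mathcal K^{-\beta}$ to a point outside $\mathcal K$. The mass that travels farther than $\beta$ is at most $\beta$, so the resulting measure lies in $\mathcal Q$. Its violation probability is $\min\{1,\,1-\mathbb Q_0(\mathcal K^{-\beta})+\beta\}$. This proves necessity. ■

We cannot simply integrate Theorem 1, since $\mathcal K^{-s}$ does not come with a description as a $(k,l)$-recourse set. We use an inner approximation instead.

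**Theorem 3** *There is an absolute constant $C_2$ such that, for every $(k,l)$-recourse set $\mathcal K$ and all $z,s\ge0$,*

$$\mathbb G(\mathcal K)\ge\Phi(z+C_2\Gamma s)\quad\Longrightarrow\quad\mathbb G(\mathcal K^{-s})\ge\Phi(z).$$

**Proof:** Set $C_2=2\sqrt{2\pi}\,(C_1+1)$. We may assume $s>0$ and $\mathcal K\ne\mathbf R^m$. Let $z_0=\Phi^{-1}(\mathbb G(\mathcal K))$, so that $z_0\ge z+C_2\Gamma s>0$. Every facet inequality defines a half-space of measure at least $\Phi(z_0)$, so all offsets satisfy $r_j\ge z_0$. In particular, $\mathbf 0\in\mathcal K$.

Let $r=\max\{\Gamma,z_0\}$, and let $\mathcal P$ be the polyhedron defined by the facet inequalities with $r_j<r$. Such inequalities exist only if $r=\Gamma$. If there are none, let $\mathcal P=\mathbf R^m$. Define

$$\mathcal A_t=\big(1-\tfrac tr\big)\mathcal K\ \cap\ \mathcal P^{-t},\qquad0\le t\le r/2.$$

Then $\mathcal A_0=\mathcal K$. Moreover $\mathcal A_t\subseteq\mathcal K^{-t}$, because $(1-t/r)r_j\le r_j-t$ whenever $r_j\ge r$.

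Both sets in the intersection shrink as $t$ grows. By (7) and Corollary 1, applied to the dilates of $\mathcal K$, the first loses measure at a rate of at most $2C_1\Gamma^2/r\le2C_1\Gamma$. By (7) and (G5), the second loses measure at a rate of at most $1+\Gamma\le2\Gamma$, until its measure reaches zero. Hence $t\mapsto\mathbb G(\mathcal A_t)$ is Lipschitz with constant $2(C_1+1)\Gamma$.

By (G3), $\chi(t)=\Phi^{-1}(\mathbb G(\mathcal A_t))$ is concave where it is finite. We consider two cases.

(i) $\mathbb G(\mathcal A_{r/2})\ge\frac12$. Concavity gives $\chi(t)\ge z_0(1-2t/r)\ge z_0-2t$ on $[0,r/2]$. Since $C_2\Gamma\ge2$, we have $s\le z_0/2\le r/2$ and $\chi(s)\ge z$.

(ii) $\mathbb G(\mathcal A_{r/2})<\frac12$. Then $\chi(t^*)=0$ for some $t^*\in(0,r/2)$. Since $(\Phi^{-1})'(\frac12)=\sqrt{2\pi}$, the left derivative of $\chi$ at $t^*$ is at least $-C_2\Gamma$. Concavity gives $\chi(t)\ge z_0-C_2\Gamma t$ on $[0,t^*]$. Taking $t=t^*$ shows that $t^*\ge z_0/(C_2\Gamma)\ge s$. Thus $\chi(s)\ge z$.

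In both cases $\mathbb G(\mathcal K^{-s})\ge\mathbb G(\mathcal A_s)\ge\Phi(z)$. ■

For $\kappa>0$, define the adjusted risk level

$$\epsilon(\kappa)=1-\Phi\Big(z+\frac{\kappa\beta}\sigma\Big),\qquad z=\Phi^{-1}(1-\epsilon+\beta).\tag{13}$$

**Theorem 4** *Suppose that $\mathbf f$ is bi-affine, $\mathbb Q_0$ is Normal with covariance $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$, and $0<\beta<\epsilon\le\frac12$. Then*

$$\widehat{\mathcal X}_{\epsilon(C_2\Gamma)}(\mathbb Q_0)\subseteq\bar{\mathcal X}_\epsilon.$$

*If $\boldsymbol\Sigma=\sigma^2\mathbf I$, then also $\bar{\mathcal X}_\epsilon\subseteq\widehat{\mathcal X}_{\epsilon(1)}(\mathbb Q_0)$.*

**Proof:** Fix $\mathbf x\in\mathcal X$. The set $\mathcal K=\boldsymbol\Sigma^{-1/2}(\mathcal K(\mathbf x)-\bar{\mathbf h})$ is a $(k,l)$-recourse set with $\mathbb G(\mathcal K)=\mathbb Q_0(\mathcal K(\mathbf x))$. Since $\|\boldsymbol\Sigma^{-1/2}\mathbf u\|\le\|\mathbf u\|/\sigma$,

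$$\mathbb Q_0(\mathcal K(\mathbf x)^{-\beta})\ge\mathbb G(\mathcal K^{-\beta/\sigma}),$$

with equality if $\boldsymbol\Sigma=\sigma^2\mathbf I$. The first inclusion now follows from Theorem 3 and Lemma 4. The second follows from Lemma 4 and (G1), because $(\mathcal K^{-s})^s\subseteq\mathcal K$. ■

Thus any safe approximation of the ordinary problem, used at level $\epsilon'=\epsilon(C_2\Gamma)$, is safe for the ambiguous problem. Consider, for example, the sampled problem

$$\begin{array}{ll}\min&\mathbf c^T\mathbf x\\ \text{s.t.}&\mathbf x\in\mathcal X,\quad\mathbf W\mathbf v_i\ge\mathbf f(\mathbf x,\mathbf H_i),\quad i=1,\dots,N,\end{array}\tag{14}$$

where the $\mathbf H_i$ are IID samples from $\mathbb Q_0$.

**Corollary 2** *In the setting of Theorem 4, let $\mathcal X$ be convex and compact. Suppose that every feasible instance of (14) has a unique optimal first stage decision $\widehat{\mathbf x}$. Let $\delta\in(0,1)$ and*

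$$N\ge\frac{2n}{\epsilon'}\ln\frac2{\epsilon'}+\frac2{\epsilon'}\ln\frac1\delta+2n.$$

*Then, with probability at least $1-\delta$, either (14) is infeasible or $\widehat{\mathbf x}\in\bar{\mathcal X}_\epsilon$. Moreover, for each fixed $\mathbf y\in\widehat{\mathcal X}_{\delta/N}(\mathbb Q_0)$, with probability at least $1-\delta$ the problem is feasible and $\mathbf c^T\widehat{\mathbf x}\le\mathbf c^T\mathbf y$.*

**Proof:** Let $\mathcal C=\{\mathbf z\in\mathbf R^l:\mathbf z\le\mathbf W\mathbf v\text{ for some }\mathbf v\}$. Eliminating $\mathbf v_i$ leaves the constraint $\operatorname{dist}(\mathbf f(\mathbf x,\mathbf H_i),\mathcal C)\le0$. This constraint is continuous and convex in the $n$ first stage variables (cf. [5]).

For such constraints and the stated $N$, Calafiore and Campi [4] prove that, with probability at least $1-\delta$, the sampled problem is infeasible or its solution has violation probability at most $\epsilon'$. Theorem 4 gives the first claim. By the union bound, $\mathbf y$ satisfies all the sampled constraints with probability at least $1-\delta$, which gives the second. ■

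To estimate $N$, put $a=C_2\Gamma\beta/\sigma$. By (6),

$$\ln\frac{\epsilon-\beta}{\epsilon'}=\int_z^{z+a}\frac{\varphi(u)}{1-\Phi(u)}\,du\le a(1+z)+\frac{a^2}2\le\frac{1+z^2+3a^2}2,$$

and $e^{z^2/2}\le1/(\epsilon-\beta)$. If $\beta/\sigma\le C_2^{-1}(k+1)^{-1/4}$, then $a^2\le L$, and therefore

$$1/\epsilon'\le2(e+l)^{3/2}(\epsilon-\beta)^{-2}.$$

In this range (14) has polynomial size. The same argument with the facet count in place of Corollary 1 reaches only $\beta/\sigma$ of order $(k+1)^{-1/2}$.

## 5 Extremal examples

This section shows that the factor $\Gamma$ is essentially attained.

**Theorem 5** *For every $\theta>0$ there is a $c_\theta>0$ with the following property. Let $k\ge1$, $l\ge2k$, and $\underline\Gamma=c_\theta k^{-\theta}\,\Gamma(k,l)$.*

*(a) Some $(k,l)$-recourse set satisfies $S(\mathcal K)\ge\underline\Gamma$.*

*(b) For every $\alpha\in(0,\frac12)$, some $(k,l)$-recourse set satisfies $\mathbb G(\mathcal K)\ge1-\alpha$ and $\mathbb G(\mathcal K^{-s})\le\alpha$, where $s=\ln(4/\alpha)/\underline\Gamma$.*

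*If also $l\ge k^{\sqrt k}$, both statements hold with $\underline\Gamma=c\,\Gamma(k,l)$.*

The construction composes a small random maximum with itself. The building block is modeled on the random constructions of Talagrand [20] and Nazarov [16]. Recursive composition is used for a similar purpose, for Boolean functions, by Mossel and O'Donnell [15].

Below, $\xi$ and $\xi_i$ denote independent standard Gumbel variables, i.e. $e^{-\xi}$ is exponential with mean one. Multiplying distribution functions gives the classical identity

$$\max_i(c_i+\xi_i)\ \overset{d}{=}\ \ln\sum_ie^{c_i}+\xi.\tag{15}$$

Call a random variable $X$ *balanced* if $\mathbb Ee^{4X}\le2$ and $\mathbb Ee^{-4X}\le2$.

**Lemma 5**

*(i) Let $\bar U$ be the average of $q$ independent copies of a positive variable $U$ with mean one. Then*

$$\mathbb E\bar U^{-1}\le1+\frac1q\sqrt{3(\mathbb EU^4+1)\,\mathbb EU^{-2}}.$$

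*(ii) Let $Y>0$ be independent of $\xi$, with $\mathbb EY=1$ and $\mathbb EY^{-1}\le e^6$. Then $X=(\ln Y+\xi)/40$ is balanced.*

**Proof:** (i) We have $\mathbb E\bar U^{-1}=1+\mathbb E[(\bar U-1)^2/\bar U]$. Apply the Cauchy–Schwarz inequality, together with $\mathbb E\bar U^{-2}\le\mathbb EU^{-2}$ and

$$\mathbb E(\bar U-1)^4\le3q^{-2}\,\mathbb E(U-1)^4\le3q^{-2}(\mathbb EU^4+1).$$

(ii) Since $\mathbb Ee^{\xi/2}=\sqrt\pi$ and $\mathbb Ee^{-\xi/2}=\sqrt\pi/2$, we get $\mathbb Ee^{20X}\le\sqrt\pi$ and $\mathbb Ee^{-20X}\le e^3$. Jensen's inequality gives $\mathbb Ee^{\pm4X}\le e^{3/5}<2$. ■

**Lemma 6** *Let $p,q\ge2$ and $d\ge0$ be integers, and let $m=qp^{2d}$. There is a function $F:\mathbf R^m\to\mathbf R$ with the following properties.*

*(i) $F$ is a finite maximum of affine functions whose gradients are non-negative and all have norm $\nu=40^{-(d+1)}\sqrt{p^d(\ln q)/5}$.*

*(ii) $\mathbb P(|F(\mathbf Z)|\ge u)\le4e^{-4u}$ for all $u\ge0$.*

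*(iii) Each set $\{F\le u\}$ is a recourse set with at most $2p^{2d}$ variables (none if $d=0$) and $qp^{2d}+p^p\,\frac{p^{2d}-1}{p^2-1}$ constraints.*

**Proof:** Take a rooted tree of depth $d$ in which every internal node has $p^2$ children, indexed by $(a,b)\in\{1,\dots,p\}^2$. We assign a value to each node, using new Gumbel variables at every node. Let $\mathbf h=\mathbf Z$ be independent of all these variables. We show by induction on the height that every value is balanced.

Each leaf has its own $q$ coordinates $h_1,\dots,h_q$. With $\vartheta=\sqrt{(\ln q)/5}$, its value is

$$X=\frac1{40}\Big(\max_{i\le q}(\vartheta h_i+\xi_i)-\ln q-\frac{\vartheta^2}2\Big).\tag{16}$$

By (15), $X$ has the law of $(\ln\bar U+\xi)/40$, where $\bar U$ is the average of $q$ copies of $U=e^{\vartheta Z_1-\vartheta^2/2}$. Here $\mathbb EU^4=e^{6\vartheta^2}$ and $\mathbb EU^{-2}=e^{3\vartheta^2}$. Lemma 5(i) gives $\mathbb E\bar U^{-1}\le1+\sqrt6\,q^{-1/10}\le e^6$, so $X$ is balanced by Lemma 5(ii).

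At an internal node, the values $X_{ab}$ of the children are IID and balanced. Let $\zeta=\mathbb Ee^{X_{11}}$ and define

$$X=\frac1{40}\Big(\max_{\pi}\Big(\sum_{a=1}^pX_{a\pi(a)}+\xi_\pi\Big)-p\ln(p\zeta)\Big),\tag{17}$$

where $\pi$ ranges over the $p^p$ maps from $\{1,\dots,p\}$ to itself. By (15), $X$ has the law of $(\ln Y+\xi)/40$, where

$$Y=\prod_{a=1}^p\Big(\frac1p\sum_{b=1}^pU_{ab}\Big),\qquad U_{ab}=e^{X_{ab}}/\zeta.$$

Jensen's inequality gives $\zeta^{\pm4}\le2$. Hence $\mathbb EU_{ab}^{\pm4}\le4$ and $\mathbb EU_{ab}^{-2}\le2$. The factors of $Y$ are independent, so $\mathbb EY=1$ and, by Lemma 5(i),

$$\mathbb EY^{-1}\le(1+\sqrt{30}/p)^p\le e^6.$$

Thus $X$ is balanced.

The value $X$ of the root satisfies $\mathbb Ee^{4|X|}\le4$. We can therefore fix all the Gumbel variables so that the resulting function $F$ of $\mathbf h$ satisfies $\mathbb Ee^{4|F(\mathbf Z)|}\le4$. Markov's inequality gives (ii).

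Each affine piece of $F$ selects $p^d$ leaves and one coordinate from each, with coefficient $40^{-(d+1)}\vartheta$. This gives (i).

For (iii), introduce one variable for each node other than the root, and assign the constant $u$ to the root. Require each to dominate all the affine expressions in its maximum (16) or (17), with the values of the children replaced by their variables. These expressions are non-decreasing in the variables. The system is therefore feasible if, and only if, $F(\mathbf h)\le u$. ■

**Proof of Theorem 5:** Let $\mathcal K_u=\{F\le u\}$. By Lemma 6(i), these sets have non-empty interior and $\mathcal K_u^{-s}=\mathcal K_{u-\nu s}$. By (7) and Lemma 6(ii),

$$\frac1\nu\int_{-1}^1S(\mathcal K_u)\,du=\mathbb G(\mathcal K_1)-\mathbb G(\mathcal K_{-1})\ge1-4e^{-4}>0.9.$$

Hence $S(\mathcal K_u)\ge0.4\nu$ for some $u$. For $u=\frac14\ln(4/\alpha)$ we have $\mathbb G(\mathcal K_u)\ge1-\alpha$, and $\mathbb G(\mathcal K_u^{-s})\le\alpha$ whenever $s\ge2u/\nu$. Both (a) and (b) thus hold for any positive $\underline\Gamma\le0.4\nu$.

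It remains to choose the parameters. Let $q=\lfloor l/k\rfloor\ge2$, so that $L\le\ln(e+q+1)\le3\ln q$. Fix $p\ge2$ with $p^{2\theta}\ge40$. Let $d$ be the largest positive integer with $2p^{2d+p}\le k$, and let $d=0$ if there is none.

If $d=0$, the system has no variables and $q\le l$ constraints. If $d\ge1$, it has at most $k$ variables and at most $p^{2d}(q+p^p)\le kq\le l$ constraints. In either case

$$p^{2d}\ge\frac{k}{2p^{p+2}},\qquad40^{-d}\ge p^{-2d\theta}\ge k^{-\theta}.$$

Hence $0.4\nu\ge c_\theta k^{-\theta}\Gamma$.

Finally, suppose $l\ge k^{\sqrt k}$. If $k<8$, take $d=0$. Otherwise take $d=1$ and $p=\lfloor\sqrt{k/2}\rfloor$. The system then has $p^2\le k$ variables and $qp^2+p^p\le l/2+\sqrt l\le l$ constraints. In both cases $0.4\nu\ge c\,\Gamma$. ■

To apply Theorem 5 to the ambiguous problem, fix $\epsilon$ and $\beta$, and let $z$ be as in (13). Take the set $\mathcal K$ of part (b) with $\alpha=1-\Phi(z+1)$. Let $\sigma=\beta/s$, let $\mathbb Q_0$ be the centered Normal measure with covariance $\sigma^2\mathbf I$, and let $\mathcal K(\mathbf x)=\sigma\mathcal K$.

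The nominal violation probability is at most $\alpha=\epsilon(1/s)$. By the proof of Lemma 4, some $\mathbb Q\in\mathcal Q$ has violation probability at least $1-\alpha>\epsilon$. The first inclusion of Theorem 4 therefore fails if $C_2\Gamma$ is replaced by $\underline\Gamma/\ln(4/\alpha)$.

## 6 Conclusion

For a Normal central measure, the worst-case sensitivity of a two-stage linear chance constraint to Prohorov ambiguity grows with exponent $1/4$ in the number of second stage variables. The number of constraints enters the bound only through the square root of a logarithm, and the dimension of the uncertainty does not enter at all. The ambiguous constraint can therefore be enforced by adjusting the risk level of the ordinary one, without the dual extreme points required in [11].

We have not optimized the absolute constants, and their present values are too large for direct numerical use. When $l$ is polynomial in $k$, a factor $k^{o(1)}$ separates Theorems 1 and 5, and we do not know which side is sharp. The proofs also use the Normal distribution and the affine dependence on $\mathbf h$. For a general bi-convex impact function no bound in terms of $k$ and $l$ is possible, since a single convex inequality can describe any closed convex set. The conic quadratic impact functions considered in [11] are a natural next case.
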